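# Representative Committees for Nonseparable Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee of $k$ voters decides $m\ge2$ binary issues for a population. With separable preferences, a committee drawn by lot comes within a factor $1+O(1/\sqrt k)$ of the optimal social cost, whatever $m$ is. We ask what happens when a voter's stake in one issue depends on the decisions on others.

In our model each voter has a favorite decision on every issue, and the costs of single disagreements lie within a fixed factor $\kappa>1$ of each other. Issues interact in voter-specific bundles of bounded overlap, following a fixed finite set of patterns. We characterize the optimal approximation ratio for every such set, when the population exceeds a constant multiple of $k$.

If all the patterns are complementarities, the ratio is $1+\Theta(1/\sqrt k)$, although a committee that simply minimizes its own cost can fail to attain it. Otherwise the ratio is $1+\Theta(W_r(m,k))$. Here $r$ is the order of the interactions, and $W_r(m,k)$ is the best average decoding advantage of an $r$-query locally decodable code with $k$ message bits and length $m$. In this second case, ratio $1+\varepsilon$ for small $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log m)$ members if $r=2$, and more than any power of $\log m$ if $r\ge3$. In both cases uniform selection is optimal up to the constant in $\Theta$, even against rules that know every voter's favorite decisions.

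## 1 Introduction

Can a small committee stand in for a population when the issues on the agenda are linked? Does it have to grow with the agenda?

Meir, Sandomirskiy, and Tennenholtz (2021) studied voters whose disutility is the number of issues decided against them. They proved that majority voting in a random committee of size $k$ has approximation ratio $1+\Theta(1/\sqrt k)$, regardless of the number of issues. They also proved that, with many issues, this rule is optimal among distance-based rules that vote issue by issue. Their analysis rests on separability, and they left interdependent issues as a long-run question.

Separability often fails. A bridge is worth more with an access road, and a second stadium is worth less than the first. The links are also personal: different residents care about different combinations of projects. Once this is allowed, the problem no longer reduces to a single issue. A committee may find a package that suits the combinations of its own members and those of nobody else.

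We determine how much is lost in this way. The answer depends on just two features of the interactions: whether two issues can ever be substitutes, and how many issues interact at once.

### 1.1 Our results

Each voter groups the issues into her own bundles, and the interaction inside a bundle follows a pattern from a fixed finite set $\Gamma$. She has a favorite decision on every issue, and each disagreement costs her between $1$ and $\kappa$. The constant $\kappa>1$ can be arbitrarily close to $1$. Each issue lies in a bounded number of her bundles.

Our main result (Theorem 9) classifies all sets $\Gamma$. The table assumes that $m\ge2$, that the population exceeds a constant multiple of $k$, and that $\varepsilon$ is below a small constant.

| Patterns | Optimal ratio | Committee size for ratio $1+\varepsilon$ |
|---|---|---|
| Complements only, any order | $1+\Theta(1/\sqrt k)$ | $\Theta(\varepsilon^{-2})$ |
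| Some substitutes, order 2 | $1+\Theta\big(\min\{1,\sqrt{(\log m)/k}\}\big)$ | $\Theta(\varepsilon^{-2}\log m)$ |
| Some substitutes, order 3 | $1+\Theta(W_3(m,k))$ | above every power of $\log m$, and $O_\varepsilon(m^{1/3}\operatorname{polylog}m)$ |
| Some substitutes, order $r\ge4$ | $1+\Theta(W_r(m,k))$ | above every power of $\log m$, and $O_\varepsilon(m^{1-1/\lceil r/2\rceil}\log m)$ |

Complements are thus the largest class of patterns for which the committee need not grow with the agenda. Even there, the way it votes matters. A committee that minimizes its own total disutility can lose a constant factor however large it is, given enough issues (Proposition 2). A committee that randomizes slightly on close calls does not (Theorem 3).

With substitutes, the loss is governed by a quantity $W_r$ from coding theory. We do not evaluate $W_r$ for $r\ge3$, and the numerical bounds in the last two rows come from known bounds on locally decodable codes. The reduction works in both directions (Proposition 7). Up to a change of accuracy parameters, finding the right committee size is therefore the same problem as finding the shortest such codes.

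All the upper bounds use a uniformly random committee. The lower bounds hold even for rules that know the favorite decisions of all voters, and how much each voter dislikes every other voter's ideal outcome (Theorem 8).

**Structure of the paper.** Section 2 sets up the model. Section 3 treats complements, and Section 4 treats general patterns. Section 5 gives the matching lower bounds and the classification. Section 6 discusses limitations. The main text sketches the arguments, and Appendices A, B, and C contain the proofs.

### 1.2 Related literature

Caragiannis, Micha, and Peters (2024) show that in general metric spaces the committee size is logarithmic in the number of alternatives. Brustle et al. (2025) show that for Lipschitz costs over $m$ divisible projects it is essentially linear in $m$. Arguments of this kind give a committee linear in $m$ in our setting. Carmel and Krauthgamer (2025, 2026) show that uniform sampling works under arbitrary feasibility constraints for Hamming, Kendall, and other $\ell_1$ metrics. Their later paper removes the dependence on the dimension. In that line of work all voters measure outcomes by the same metric, whereas our voters differ in which issues they link.

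The difficulties of voting with nonseparable preferences are well documented (Lacy and Niou, 2000; Lang and Xia, 2016). Our disutilities are generalized additive functions (Bacchus and Grove, 1995). The boundary between submodular and other patterns also separates easy from hard Boolean optimization problems with unary costs (Cohen et al., 2006). Our lower bounds concern information and allow unlimited computation.

**Codes and learning.** Locally decodable codes were formalized by Katz and Trevisan (2000), who also introduced their description by matchings. The closest technical work is by Briët, Dvir, and Gopi (2019). They show that the failure of *uniform convergence* for averages of smooth functions on the cube is equivalent to the existence of such codes. Proposition 7 follows these two papers. We study the quality of the best *decision* a committee can make, in multiplicative terms and for each set of patterns. The two questions differ, as the case of complements shows.

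Theorem 3 combines the extension of Lovász (1983) with the stability method of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010). The latter paper also showed that regularization can succeed where empirical minimization fails. Hazan and Kale (2012) used the Lovász extension to obtain additive guarantees in online learning.

## 2 The model

There are $n$ voters and $m$ issues. An outcome is a vector $z\in\{-1,1\}^m$, where $z_j=1$ means that issue $j$ is approved. The Hamming distance is $d$, and $\chi_S(z)=\prod_{j\in S}z_j$. Every real function on the cube is a unique linear combination of the monomials $\chi_S$. Its *degree* is the largest $|S|$ with a nonzero coefficient.

Fix $\kappa>1$ and an integer $\Delta\ge1$.

**Definition 1 (regular disutilities).** A function $c$ on outcomes is *regular* with ideal point $x$ if $c(x)=0$ and, at every outcome, changing one decision from $x_j$ to $-x_j$ raises $c$ by at least $1$ and at most $\kappa$.

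In particular, $d(x,z)\le c(z)\le\kappa\, d(x,z)$. The excluded value $\kappa=1$ gives the model of Meir et al.

A *pattern* is a real function of finitely many signs. A function is *submodular* if, for every two arguments and every setting of the others,
$$\varphi(1,1)+\varphi(-1,-1)\le\varphi(1,-1)+\varphi(-1,1).$$
For a disutility, this says that approving one issue never makes another less attractive. Thus submodular patterns describe complements, and a violation of the inequality describes substitutes.

**Definition 2 ($\Gamma$-disutilities).** Let $\Gamma$ be a finite set of patterns. A *$\Gamma$-disutility* is a regular function of the form
$$c(z)=a_0+\sum_{j}a_jz_j+\sum_{B\in\mathcal B}w_B\,\varphi_B(z|_B),\qquad w_B\ge0,\quad\varphi_B\in\Gamma.\tag{1}$$
Each *bundle* $B$ is a tuple of distinct issues, and each issue lies in at most $\Delta$ bundles. The *order* $r$ of $\Gamma$ is the largest degree of its patterns, taken to be at least $1$.

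A profile gives each voter $i$ a $\Gamma$-disutility $c_i$ with ideal point $x_i$. Bundles and weights may differ across voters. We write $s\ge1$ for the largest number of arguments of a pattern. Implicit constants depend only on $\Gamma$, $\kappa$, and $\Delta$, unless indicated otherwise.

**Example 1.** The pattern $-u_1u_2$ penalizes approving the bridge without the road, or the road without the bridge. It is submodular. The pattern $u_1u_2$ describes two stadiums and is not submodular. The pattern $-\mathbf 1[u_1=u_2=u_3=1]$ rewards a complete package of three projects. It is submodular and has degree $3$.

**Definition 3 (informed committee rules).** A *$k$-committee rule* draws a pair $(C,h)$, where $C$ is a set of $k$ voters and $h$ maps their disutility functions to an outcome. The rule is *informed* if the distribution of $(C,h)$ depends on the profile only through the ideal points $x_1,\dots,x_n$ and the matrix $D=(c_i(x_{i'}))_{i,i'}$.

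Informed rules include all distance-based rules, and they need not vote issue by issue. They even know how a referendum on each issue would end if everyone voted for her favorite. The rules in our upper bounds use none of this information.

**Definition 4 (approximation ratio).** Let $\mathrm{SC}(z)=\sum_ic_i(z)$, and let $z^{\rm opt}$ minimize it. The approximation ratio $\mathrm{AR}_{n,m}$ of a rule is the supremum of $\mathbb E\,\mathrm{SC}(z)/\mathrm{SC}(z^{\rm opt})$ over profiles, where $z$ is the rule's outcome. We put $0/0=1$ and $a/0=\infty$ for $a>0$.

Regularity makes lopsided issues easy. Put $\theta=1/(1+\kappa)$.

**Lemma 1.** *Suppose a fraction $p$ of some group of voters favors $-v$ on issue $j$. Then changing $z_j$ from $-v$ to $v$ lowers the group's average disutility by at least $1-p/\theta$.*

*Proof.* The decrease is at least $(1-p)-\kappa p$. ∎

## 3 Complements do not require larger committees

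The obvious extension of sortition lets the committee do what is best for itself.

**Definition 5 ($k$-UTIL).** Draw $C$ uniformly among the sets of $k$ voters. Choose a uniformly random minimizer of $\sum_{i\in C}c_i(z)$.

With Hamming disutilities this is majority voting in a random committee. With complements it can fail.

**Proposition 2.** *Let $\Gamma=\{-u_1u_2\}$ and $m\ge4^k$, and let $n$ be a sufficiently large multiple of $2k$. Then*
$$\mathrm{AR}_{n,m}(k\text{-UTIL})\ge1+\frac{\kappa-1}{64\kappa}.$$

The members' bundles can split the issues into many clusters. The committee settles each cluster separately, and so breaks the bundles of outsiders that run between clusters.

The remedy is to avoid firm decisions on close calls and to correlate the remaining randomness. For $y\in[0,1]^m$, let $z(y)$ be the random outcome obtained by drawing *one* uniform threshold $t\in[0,1]$ and approving the issues with $y_j>t$. Put $\tilde c(y)=\mathbb E\,c(z(y))$. If $c$ is submodular, then $\tilde c$ is convex (Lovász, 1983).

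**Definition 6 ($k$-HEDGE).** Draw $C$ uniformly. Let $y_C$ minimize
$$F_C(y)=\frac1k\sum_{i\in C}\tilde c_i(y)-\lambda\sum_jy_j(1-y_j),\qquad\lambda=\frac1{2\sqrt k},$$
over $[0,1]^m$. The outcome is $z(y_C)$.

**Theorem 3.** *For all $m$ and $n\ge k$, on profiles of regular submodular disutilities,*
$$\mathrm{AR}_{n,m}(k\text{-HEDGE})\le1+\frac{18\kappa^3}{\sqrt k}.$$

This theorem needs no bundle structure. Any number of issues may interact at once.

*Proof sketch.* The second term makes $F_C$ strongly convex, so replacing one member moves $y_C$ only slightly. An outsider therefore fares almost as well as a member. By Lemma 1, both this movement and the cost of hedging are confined to contested issues. Their expected number is at most a constant times the optimal cost per voter. ∎

## 4 For general patterns, the loss is bounded through codes

A *signed matching of order $r$* on $m$ coordinates is a function
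$$f=\sum_{S\in M}\sigma_S\chi_S,\qquad\sigma_S\in\{-1,1\},$$
where $M$ is a family of disjoint nonempty sets of size at most $r$. The zero function is included.

**Definition 7 (decoding advantage).** With $b$ uniform in $\{-1,1\}^k$, let
$$W_r(m,k)=\frac1{km}\,\max_{f_1,\dots,f_k}\ \mathbb E_b\max_{z\in\{-1,1\}^m}\sum_{a=1}^kb_af_a(z),$$
where the $f_a$ range over signed matchings of order $r$.

Think of $b$ as a message and of the maximizing $z$ as its encoding. To guess $b_a$, a decoder selects each set $S$ of the $a$-th matching with probability $1/m$ and outputs $\sigma_S\chi_S(z)$. If it selects no set, it tosses a coin. Then $W_r$ is the best average correlation between guess and truth. In the voting problem, the message lists the voters' wishes, and its encoding is an outcome that serves them all.

**Example 2 (the Hadamard code).** Index $2^N$ coordinates by $v\in\{0,1\}^N$. Let $f_a$ be the sum of $z_vz_{v'}$ over the $2^{N-1}$ edges $\{v,v'\}$ of this cube in direction $a$. The word $z_v=\prod_ab_a^{v_a}$ gives $b_af_a(z)=2^{N-1}$ for every $a$. Hence $W_2(2^N,N)\ge1/2$.

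**Lemma 4.**

1. $1/\sqrt{2k}\le W_r(m,k)\le\min\{1,\sqrt{2m/k}\}$.
2. *If $t\le m$, then $W_r(t,k)\le2W_r(m,k)$.*
3. *For every $N\ge1$, $W_r(m,k)\ge\frac12\min\{1,\sqrt{N/k}\}\,W_r(m,N)$.*

**Theorem 5.** *For every $\Gamma$ of order $r$, all $m$, and all $n\ge k$,*
$$\mathrm{AR}_{n,m}(k\text{-UTIL})\le1+O(W_r(m,k)).$$

*Proof sketch.* The committee rarely errs on a lopsided issue, so we can restrict attention to the contested ones. There, each disutility is a bounded combination of signed matchings. Symmetrization bounds the sampling error by $W_r$. ∎

**Proposition 6.** *For $m\ge2$, $W_2(m,k)=\Theta\big(\min\{1,\sqrt{(\log m)/k}\}\big)$.*

For higher orders we use the standard notion of a code. A map $E:\{-1,1\}^N\to\{-1,1\}^m$ is an *$(r,\delta,\gamma)$-locally decodable code* (LDC) if it has a randomized decoder with the following property. Given an index $a$ and any word within distance $\delta m$ of $E(b)$, the decoder reads at most $r$ positions, nonadaptively, and outputs $b_a$ with probability at least $\frac12+\gamma$.

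**Proposition 7.**

1. *An $(r,\delta,\gamma)$-LDC with $N$ message bits and length $m$ gives $W_r(m,N)\ge2\gamma\delta/(r2^r)$.*
2. *Let $\omega=W_r(m,k)$. There is an $(r,a\omega,a\omega)$-LDC of length $2m$ with at least $a\omega^2k/\ln(4/\omega)$ message bits, where $a>0$ is an absolute constant.*

## 5 Uniform selection is optimal

Theorem 5 overstates the loss when all patterns are submodular. In every other case, no informed rule improves on it by more than a constant factor.

**Theorem 8.** *For every $\Gamma$ there are constants $K,a>0$ such that the following holds for $m\ge2$ and $n\ge Kk$. Every informed $k$-committee rule has $\mathrm{AR}_{n,m}\ge1+a/\sqrt k$. If $\Gamma$ has order $r$ and contains a pattern that is not submodular, then every such rule has*
$$\mathrm{AR}_{n,m}\ge1+aW_r(m,k).$$

*Proof sketch.* Represent each coordinate of a code by two issues. At least half of the voters use the non-submodular pattern to push these two issues apart. The others form $3k$ groups. Each group uses a pattern of degree $r$ to reward one signed matching or its negation, according to a hidden sign. The optimal outcome encodes all the signs, but the committee learns at most $k$ of them. Neither the ideal points nor $D$ depend on the signs. ∎

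The two patterns need not be the same. In Example 1, packages of three projects alone give the ratio $1+\Theta(1/\sqrt k)$. Allowing pairs of substitutes as well raises it to $1+\Theta(W_3(m,k))$.

Theorems 3, 5, and 8 together give the classification.

**Theorem 9 (main theorem).** *Fix $\kappa>1$, $\Delta\ge1$, and a finite set $\Gamma$ of patterns of order $r$. There is a constant $K$ such that, for all $k\ge1$, $m\ge2$, and $n\ge Kk$, the optimal approximation ratio of informed $k$-committee rules is*
$$\begin{cases}1+\Theta(1/\sqrt k)&\text{if all patterns in }\Gamma\text{ are submodular},\\[2pt]1+\Theta(W_r(m,k))&\text{otherwise}.\end{cases}$$
*The first rate is attained by $k$-HEDGE and the second by $k$-UTIL.*

Let $k(m,\varepsilon)$ be the least $k$ such that, for every $n\ge k$, some informed $k$-committee rule has ratio at most $1+\varepsilon$.

**Corollary 1 (committee size).** *Let $m\ge2$, and let $\varepsilon>0$ be below a constant depending on $\Gamma,\kappa,\Delta$. If all patterns are submodular, then $k(m,\varepsilon)=\Theta(\varepsilon^{-2})$. Otherwise:*

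- *For $r=2$, $k(m,\varepsilon)=\Theta(\varepsilon^{-2}\log m)$.*
- *For $r\ge3$ and large $m$,*
$$\varepsilon^{-2}\exp\left(\Omega\left(\frac{(\log\log m)^2}{\log\log\log m}\right)\right)\le k(m,\varepsilon)\le O_\varepsilon\big(m^{1-1/\lceil r/2\rceil}\log m\big).$$
- *For $r=3$, also $k(m,\varepsilon)=O_\varepsilon(m^{1/3}\operatorname{polylog}m)$.*

## 6 Discussion

Selection by lot remains order-optimal when preferences are nonseparable. What changes is the size of the committee and the way it should vote. Arbitrarily weak substitution effects make the required size grow with the agenda. Complementarities of any order do not, provided that the committee hedges.

Regularity assumes that interactions change a voter's stakes but never reverse her favorite decision. The upper bounds use this only to obtain multiplicative guarantees. Suppose we require merely that one decision changes a function of the form (1) by at most $\kappa$. Treating every issue as contested in the proofs of Theorems 3 and 5 then bounds the additive loss by $O(nm/\sqrt k)$ and $O(nmW_r(m,k))$, respectively. The proof of Theorem 8 is already additive. So the same classification holds for additive loss when favorites can be reversed.

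Several questions remain. We assumed truthful reports and ignored the cost of computing $k$-UTIL. Our lower bounds do not cover committees recruited sequentially, after earlier members have reported. Finally, the bounds for $r\ge3$ are far apart. By Proposition 7, progress on them is progress on locally decodable codes.

## References

- O. Alrabiah, V. Guruswami, P. Kothari, P. Manohar (2023). A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. *STOC*.
- F. Bacchus, A. Grove (1995). Graphical models for preference and utility. *UAI*.
- O. Bousquet, A. Elisseeff (2002). Stability and generalization. *JMLR*.
- J. Briët, Z. Dvir, S. Gopi (2019). Outlaw distributions and locally decodable codes. *Theory of Computing*.
- J. Brustle, S. Fioravanti, T. Ponitka, J. Vollen (2025). The panel complexity of sortition: Is 12 angry men enough? arXiv:2504.20508.
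- I. Caragiannis, E. Micha, J. Peters (2024). Can a few decide for many? The metric distortion of sortition. *ICML*.
- A. Carmel, R. Krauthgamer (2025). Stable coresets: Unleashing the power of uniform sampling. arXiv:2509.22189.
- A. Carmel, R. Krauthgamer (2026). Coresets for $k$-means: When does uniform sampling suffice? arXiv:2610.31491.
- D. Cohen, M. Cooper, P. Jeavons, A. Krokhin (2006). The complexity of soft constraint satisfaction. *Artificial Intelligence*.
- K. Efremenko (2012). 3-query locally decodable codes of subexponential length. *SIAM J. Computing*.
- E. Hazan, S. Kale (2012). Online submodular minimization. *JMLR*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- J. Katz, L. Trevisan (2000). On the efficiency of local decoding procedures for error-correcting codes. *STOC*.
- I. Kerenidis, R. de Wolf (2004). Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*.
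- D. Lacy, E. Niou (2000). A problem with referendums. *J. Theoretical Politics*.
- J. Lang, L. Xia (2016). Voting in combinatorial domains. In *Handbook of Computational Social Choice*.
- L. Lovász (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.
- R. Meir, F. Sandomirskiy, M. Tennenholtz (2021). Representative committees of peers. *JAIR* 71; arXiv:2006.07837.
- S. Mendelson, R. Vershynin (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae*.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan (2010). Learnability, stability and uniform convergence. *JMLR*.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*.

## A Proofs for Section 3

We use the following notation in all the appendices. Put $\beta=(\kappa+1)/2$ and $\eta=(\kappa-1)/4$. Let $\bar c$ and $c_C$ be the average disutilities of the population and of the committee.

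On each issue, fix a decision favored by at least half of the population and call it the *majority decision*. Let $p_j$ and $\hat p_j$ be the fractions of the population and of the committee that oppose it. Since $c_i(z)\ge d(x_i,z)$,
$$P:=\sum_jp_j\le\bar c(z^{\rm opt}).\tag{2}$$

**Proof of Proposition 2.** Adding issues on which all voters agree changes neither the optimal cost nor the cost of the rule. So assume $m=4^k$, and index the issues by $\{0,1\}^{2k}$.

Divide the voters into $2k$ equal groups. For a voter $i$ in group $a$, let $g_i(z)$ be $\eta$ times the number of edges in direction $a$ whose endpoints receive different decisions. Draw the ideal points independently and uniformly, and put
$$c_i(z)=\beta\, d(x_i,z)+g_i(z)-g_i(x_i).$$
One decision changes $g_i$ by at most $\eta$, so this is a $\Gamma$-disutility.

Fix $C$, and let $A$ be the set of directions of its members. Partition the issues into the subcubes spanned by the directions in $A$. Up to a constant, $c_C$ is a sum of one function for each subcube. The decisions on different subcubes are therefore independent. Negating both the members' ideal points and the outcome on a subcube leaves its function unchanged. Hence each decision is a fair sign.

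An edge in a direction outside $A$ joins different subcubes, so its endpoints disagree with probability $1/2$. At least half of the voters belong to groups outside $A$. Consequently $\mathbb E\sum_ig_i(z)\ge\eta nm/8$. The ideal point of an outsider is independent of $z$, so $\mathbb E\sum_id(x_i,z)\ge(n-k)m/2$.

Approving everything gives $\sum_ig_i=0$ and expected total distance $nm/2$. For $n\ge8\beta k/\eta$, we obtain
$$\mathbb E\big[\mathrm{SC}(z)-\mathrm{SC}(z^{\rm opt})\big]\ge\frac{\eta nm}8-\frac{\beta km}2\ge\frac{\eta nm}{16}.$$
Some profile attains this bound, and its optimal cost is at most $\kappa nm$. ∎

**Proof of Theorem 3.** Changing $y_j$ by $\delta$ changes only decision $j$, on a set of thresholds of measure $|\delta|$. Thus each $\tilde c_i$ is $\kappa$-Lipschitz in the $\ell_1$ norm. Also, $F_C(y)-\lambda\|y\|_2^2$ is convex. So the minimizer is unique, and
$$F_C(y)\ge F_C(y_C)+\lambda\|y-y_C\|_2^2\quad\text{for all }y\in[0,1]^m.\tag{3}$$

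*Lopsided issues.* Let $U_C=\{j:\hat p_j\ge\theta/2\}$. By Markov's inequality, $\mathbb E|U_C|\le2P/\theta$.

Take $j\notin U_C$. By Lemma 1, moving $y_j$ toward the majority decision lowers the first term of $F_C$ at a rate above $1/2$. It changes the second term at a rate of at most $\lambda\le1/2$. Hence $(y_C)_j$ is the endpoint of $[0,1]$ that corresponds to the majority decision.

*Members.* Compare $y_C$ with the vertex of $[0,1]^m$ representing $z^{\rm opt}$, where the second term of $F_C$ vanishes. This gives
$$\frac1k\sum_{i\in C}\tilde c_i(y_C)\le c_C(z^{\rm opt})+\frac{\lambda|U_C|}4.$$
In expectation, the right-hand side is at most $\bar c(z^{\rm opt})+\lambda P/(2\theta)$.

*Outsiders.* Suppose $k<n$. Draw $i\in C$ and $i'\notin C$ uniformly, and let $C'=(C\setminus\{i\})\cup\{i'\}$. Write $y=y_C$ and $y'=y_{C'}$. Adding (3) for $C$ and for $C'$ gives
$$2\lambda\|y-y'\|_2^2\le\frac1k\big[\tilde c_i(y')-\tilde c_i(y)+\tilde c_{i'}(y)-\tilde c_{i'}(y')\big]\le\frac{2\kappa}k\|y-y'\|_1.$$
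The vector $y-y'$ is supported on $U_C\cup U_{C'}$. By Cauchy–Schwarz,
$$\|y-y'\|_1\le\frac{\kappa\,(|U_C|+|U_{C'}|)}{\lambda k}.$$
The pairs $(C',i')$ and $(C,i)$ have the same distribution. Therefore
$$\mathbb E\,\tilde c_{i'}(y_C)-\mathbb E\,\tilde c_i(y_C)=\mathbb E\big[\tilde c_{i'}(y)-\tilde c_{i'}(y')\big]\le\frac{4\kappa^2P}{\theta\lambda k}.$$

The population average is a convex combination of the averages over members and over outsiders. It follows that
$$\mathbb E\,\bar c(z(y_C))-\bar c(z^{\rm opt})\le\frac P\theta\left(\frac\lambda2+\frac{4\kappa^2}{\lambda k}\right)=\frac{(1+\kappa)(8\kappa^2+\frac14)}{\sqrt k}\,P\le\frac{18\kappa^3}{\sqrt k}\,P.$$
Now apply (2). ∎

## B Proofs for Section 4

We use three standard facts.

First, a sum of $q$ independent fair signs has expected absolute value between $\sqrt{q/2}$ and $\sqrt q$.

Second, if $Y$ is a finite set of vectors of Euclidean norm at most $R$, then $\mathbb E\max_{y\in Y}\langle b,y\rangle\le R\sqrt{2\ln|Y|}$.

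Third, if the $\xi_a$ are independent, identically distributed, and symmetric, then
$$\mathbb E\max_z\sum_a\xi_af_a(z)\ge\mathbb E|\xi_1|\cdot\mathbb E\max_z\sum_ab_af_a(z).\tag{4}$$
To see this, write $\xi_a=b_a|\xi_a|$ and apply Jensen's inequality to the magnitudes.

**Proof of Lemma 4.** For the lower bound in part 1, take every $f_a$ equal to $\sum_jz_j$. The upper bounds follow from $|f_a|\le m$ and the second fact.

For part 2, place copies of an optimal system for $t$ coordinates on $\lfloor m/t\rfloor$ disjoint blocks. This gives $mW_r(m,k)\ge\lfloor m/t\rfloor\, t\,W_r(t,k)\ge\frac m2W_r(t,k)$.

For part 3 with $k\le N$, write the average of $N$ terms as the mean of the averages over all $k$-subsets. Convexity of the maximum gives $W_r(m,N)\le W_r(m,k)$. For $k>N$, repeat each function of an optimal system for $N$ bits $q=\lfloor k/N\rfloor\ge k/(2N)$ times, and pad with zeros. By (4), $kW_r(m,k)\ge\sqrt{q/2}\,NW_r(m,N)$. ∎

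**Proof of Theorem 5.** Let $H=\{j:p_j\ge\theta/2\}$, so $|H|\le2P/\theta$. Let $Q$ be the set of outcomes that take the majority decision outside $H$. By Lemma 1, $z^{\rm opt}\in Q$.

*Lopsided issues.* Let $z$ be the committee's outcome. Let $L$ be the set of issues outside $H$ where $z$ departs from the majority decision. By Lemma 1, $j\in L$ requires $\hat p_j\ge\theta$. The variance of $\hat p_j$ is at most $p_j/k$, so Chebyshev's inequality gives $\mathbb E|L|\le4P/(k\theta^2)$.

Let $z'\in Q$ be obtained by reversing $z$ on $L$. This changes each disutility by at most $\kappa|L|$. Since $c_C(z)\le c_C(z^{\rm opt})$,
$$\bar c(z)-\bar c(z^{\rm opt})\le2\kappa|L|+\max_Q(\bar c-c_C)+\big(c_C(z^{\rm opt})-\bar c(z^{\rm opt})\big).\tag{5}$$
The last term has mean zero. If $H$ is empty, so does the middle term. Assume that $H$ is nonempty.

*Symmetrization.* Draw voters $i_1,\dots,i_k$ independently and uniformly. Complete the set of distinct ones at random to a set $C$ of size $k$. Then $C$ is uniform, and given $C$, each $i_a$ is uniform in $C$. By Jensen's inequality, passing to the independent sample can only increase the expected maximum in (5). This is the comparison of Hoeffding (1963). Introducing an independent copy of the sample and exchanging its terms at random then gives
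$$\mathbb E\max_Q(\bar c-c_C)\le\frac2k\,\mathbb E\max_{z\in Q}\sum_ab_ac_{i_a}(z).\tag{6}$$

*Decomposition into matchings.* Expand the restriction of $c_i$ to $Q$ in monomials over $H$. Every nonconstant coefficient has absolute value at most $\kappa/2$, because it is an average of signed half-differences along one coordinate. Every nonconstant monomial that occurs has size at most $r$, and it is a singleton or lies inside a bundle.

Each issue therefore lies in at most $\Delta2^s$ of these monomials. Greedy coloring splits them into $K_0=r\Delta2^s$ families of disjoint sets. So on $Q$,
$$c_i=\text{const}+\frac\kappa2\sum_{l=1}^{K_0}f_{i,l},$$
where each $f_{i,l}$ is a convex combination of signed matchings of order $r$.

The constants contribute zero to (6). The expected maximum is subadditive, and it is convex in each function. Hence (6) is at most
$$\kappa K_0|H|\,W_r(|H|,k)\le\frac{4\kappa K_0P}\theta\,W_r(m,k),$$
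by Lemma 4(2). Substitute this in (5), and use (2) together with $1/k\le\sqrt2\,W_r(m,k)$. ∎

**Proof of Proposition 6.** The lower bound follows from Example 2 with $N=\lfloor\log_2m\rfloor$ and parts 2 and 3 of Lemma 4.

For the upper bound, split each $f_a$ into its linear and quadratic parts. The linear parts contribute at most $m\sqrt k$ to the expected maximum. The quadratic part is $\frac12z^{\mathsf T}A_az$, where $A_a$ is symmetric and has at most one nonzero entry, equal to $\pm1$, in each row. Thus $\|A_a\|\le1$.

For symmetric $m\times m$ matrices, the matrix Khintchine inequality (Tropp, 2015, Chapter 4) states that
$$\mathbb E\,\lambda_{\max}\Big(\sum_ab_aA_a\Big)\le\sqrt{2\,\Big\|\sum_aA_a^2\Big\|\ln m}.$$
So the quadratic parts contribute at most $\frac m2\sqrt{2k\ln m}$. Divide by $km$, and recall that $W_2\le1$. ∎

**Proof of Proposition 7.** *Part 1.* Fix an index $a$. Call a nonempty set $S$ of at most $r$ positions *good* if $|\mathbb E_b[b_a\chi_S(E(b))]|\ge2\gamma/2^r$. Let $M_a$ be a maximal family of disjoint good sets.

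Suppose its union has at most $\delta m$ positions, and overwrite them with $1$. Given its randomness, the decoder then outputs a $\pm1$-valued function of at most $r$ of the remaining positions. The coefficients of this function are at most $1$ in absolute value. It has fewer than $2^r$ nonconstant monomials, and none of them is good. Its correlation with $b_a$ is therefore below $2\gamma$, a contradiction.

Hence $|M_a|>\delta m/r$. Choose the signs $\sigma_S$ to match the correlations, and evaluate Definition 7 at $z=E(b)$.

*Part 2.* Take optimal $f_1,\dots,f_k$, and let $Y\subset[-1,1]^k$ consist of the vectors $(f_a(z)/m)_a$. Let $\mathcal N$ be the least number of balls of radius $\omega/2$ that cover $Y$ in the norm $\|\cdot\|_2/\sqrt k$. The centers can be taken in $[-1,1]^k$. The second fact gives $\omega\le\omega/2+\sqrt{2\ln\mathcal N/k}$, so $\ln\mathcal N\ge\omega^2k/8$.

A set $I$ of coordinates is *$\rho$-shattered* if there are levels $h_a$ with the following property. For every $b\in\{-1,1\}^I$, some $y\in Y$ has $y_a\ge h_a+\rho$ when $b_a=1$ and $y_a\le h_a$ when $b_a=-1$. Mendelson and Vershynin (2003, Theorem 1) prove that the covering number at radius $t<1$ is at most $(2/t)^{K_1v}$. Here $v$ is the largest size of an $a_1t$-shattered set, and $K_1,a_1>0$ are absolute constants.

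We obtain a $\rho$-shattered set $I$ with $\rho=a_1\omega/2$ and $|I|\ge\omega^2k/(8K_1\ln(4/\omega))$. Let $z(b)$ be a word that realizes $b\in\{-1,1\}^I$. Then
$$b_a\big(f_a(z(b))-f_a(z(-b))\big)\ge\rho m\qquad(a\in I).$$

Encode $b$ as $(z(b),z(-b))$. The decoder picks one half at random and runs the procedure described after Definition 7. It negates the answer if it picked the second half. On an uncorrupted word, its correlation with $b_a$ is at least $\rho/2$. It reads each position with probability at most $1/(2m)$. Corrupting a fraction $\rho/8$ of the positions thus lowers the correlation by at most $\rho/4$. The result is an $(r,\rho/8,\rho/8)$-LDC. ∎

## C Proofs for Section 5

Let $\mathcal F$ be a finite set of real functions on a finite set $Y$, and suppose $0\in\mathcal F$. Define
$$V(\mathcal F)=\max_{f_1,\dots,f_k\in\mathcal F}\mathbb E_b\max_{u\in Y}\sum_{a=1}^kb_af_a(u).$$

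**Lemma 10.** *There are $f_1,\dots,f_{3k}\in\mathcal F$ with the following property. Let $b$ be uniform in $\{-1,1\}^{3k}$. Suppose a randomized procedure chooses at most $k$ indices independently of $b$, observes their signs, and outputs $u\in Y$. Then*
$$\mathbb E\Big[\max_{u'}\sum_\ell b_\ell f_\ell(u')-\sum_\ell b_\ell f_\ell(u)\Big]\ge\frac{V(\mathcal F)}2.$$

*Proof.* Take three copies of each function in a system attaining $V(\mathcal F)$. A sum of three signs has expected absolute value $3/2$. By (4), the expected maximum is at least $\frac32V(\mathcal F)$. In the procedure's sum, the unobserved terms have mean zero. The observed terms contribute at most $V(\mathcal F)$ in expectation. ∎

**Lemma 11.** *Let $r\le t\le m$. Let $\mathcal F_t$ be the set of signed matchings on $t$ coordinates whose sets all have size exactly $r$. Then*
$$V(\mathcal F_t)\ge\Big(\frac t{r^2m}\Big)^r\,km\,W_r(m,k).$$

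*Proof.* Take a system attaining $W_r(m,k)$, and add $(r-1)m$ new coordinates. Use them to pad every set to size $r$, keeping the sets of each matching disjoint. The expected maximum does not decrease, since the new coordinates can be set to $1$.

Now choose $t$ of the $rm$ coordinates uniformly, and keep only the sets contained in them. Every set survives with the same probability
$$\binom tr\Big/\binom{rm}r\ge\Big(\frac t{r^2m}\Big)^r.$$
For each $b$, evaluate the surviving sum at a maximizer of the full sum. Averaging shows that some choice of coordinates gives the claim. ∎

**Proof of Theorem 8.** Take $K$ large enough that $n\ge1+\beta/\eta$ and $n\ge6k\,2^{r-1}$.

*Step 1: a common construction.* Some issues are *fixed*, meaning that all voters have the same favorite on them. The other issues are *free*. The first $n_+=\lceil n/2\rceil$ voters favor $1$ on every free issue, and the other $n_-$ voters favor $-1$. Give these voters the weights $\beta_i=\beta n/(2n_+)$ and $\beta_i=\beta n/(2n_-)$, respectively. Then $|\beta_i-\beta|\le\eta$, and $\sum_i\beta_id(x_i,z)$ does not depend on the decisions on free issues.

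We will put
$$c_i(z)=\beta_id(x_i,z)+g_i(z)-g_i(x_i),$$
where one decision changes $g_i$ by at most $\eta$. Each disagreement then costs between $\beta-2\eta=1$ and $\beta+2\eta=\kappa$, so $c_i$ is regular.

Let $G$ be the largest multiple of $2^{r-1}$ with $3kG\le n/2$. Then $G\ge n/(12k)$. Form $3k$ disjoint groups of $G$ voters. Give group $\ell$ a random sign $b_\ell$ and the function $f_\ell$ from Lemma 10, for a class $\mathcal F$ specified below. We will choose the $g_i$ so that two conditions hold.

- **(I)** The ideal points and $D$ do not depend on $b$. A voter's disutility depends on $b$ only through the sign of her own group, if she has one.
- **(II)** There are a map $z\mapsto u(z)\in Y$, independent of $b$, a constant $\alpha>0$, and numbers $A(b)$ such that
$$\mathrm{SC}(z)\ge A(b)-\alpha G\sum_\ell b_\ell f_\ell(u(z)).$$
For every $u\in Y$, equality holds at some $z$ with $u(z)=u$.

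By (I), an informed rule chooses $(C,h)$ independently of $b$ and then observes at most $k$ signs. By (II) and Lemma 10, its expected cost exceeds the optimum by at least $\alpha GV(\mathcal F)/2$ on some profile. The optimum is at most $\kappa nm$. Therefore
$$\mathrm{AR}_{n,m}\ge1+\frac{\alpha\,V(\mathcal F)}{24\,\kappa\,km}.\tag{7}$$

*Step 2: the bound $1/\sqrt k$.* Make all issues free. Let
$$f(z)=\sum_{j\le m/2}(z_{2j-1}-z_{2j}),\qquad\mathcal F=\{0,f\}.$$
Put $g_i=-\frac\eta2b_\ell f_\ell$ in group $\ell$, and $g_i=0$ outside the groups. These disutilities use no bundles.

The function $f$ vanishes at both ideal points, so (I) holds. Condition (II) holds with $u(z)=z$ and $\alpha=\eta/2$. Since $V(\mathcal F)\ge\frac m2\sqrt{k/2}$, inequality (7) proves the first claim.

If $m<(2s+2)r$, then $W_r(m,k)=O(1/\sqrt k)$ by Lemma 4(1), and the second claim follows too. From now on, assume that $m\ge(2s+2)r$ and that some $\psi\in\Gamma$ is not submodular.

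*Step 3: the issues.* Let $t=\lfloor m/(2s+2)\rfloor$, so $t\ge r$ and $t\ge m/(4s+4)$. Take $\mathcal F=\mathcal F_t$. The free issues are $(v,1)$ and $(v,-1)$ for $v\in[t]$. All other issues are fixed, with at least $st$ having favorite $1$ and at least $st$ having favorite $-1$. There are enough of them to give each of a voter's at most $t$ bundles its own fixed issues.

Put $u(z)_v=z_{(v,1)}$. Call $z$ *reduced* if it follows the common favorite on the fixed issues and satisfies $z_{(v,-1)}=-z_{(v,1)}$ for all $v$.

*Step 4: voters outside the groups.* For some two arguments and some setting of the others, $\psi$ becomes
$$a_0+a_1u_1+a_2u_2+a_3u_1u_2\qquad\text{with }a_3>0.$$
For each $v$, form a bundle $B_v$ with $(v,1)$ and $(v,-1)$ in these two positions. Fill the other positions with fixed issues whose favorites match that setting. Every voter outside the groups gets
$$g_i(z)=w_1\sum_v\big[\psi(z|_{B_v})-a_1z_{(v,1)}-a_2z_{(v,-1)}\big].$$
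The constant $w_1>0$ is small enough that one decision changes $g_i$ by at most $\eta$. When the fixed issues follow their favorites,
$$g_i(z)=\text{const}+w_1a_3\sum_vz_{(v,1)}z_{(v,-1)}.$$

*Step 5: voters in the groups.* Choose $\varphi\in\Gamma$ of degree $r$, and a monomial of degree $r$ whose coefficient $e$ is nonzero. Set the arguments outside this monomial to $1$. This gives a function $\varphi_0$ of $r$ arguments. Its top coefficient is still $e$, since $\varphi$ has no monomial of higher degree. Let $e_0$ be its constant term. For either sign $\zeta$, averaging over the $\tau\in\{-1,1\}^r$ with product $\zeta$ gives
$$\operatorname*{avg}_{\tau}\ \varphi_0(\tau_1u_1,\dots,\tau_ru_r)=e_0+\zeta e\,u_1\cdots u_r.\tag{8}$$

Write $f_\ell=\sum_{S\in M_\ell}\sigma_S\chi_S$. Divide group $\ell$ equally among the $2^{r-1}$ vectors $\tau$ with product $1$. For each $S=\{v_1,\dots,v_r\}\in M_\ell$, a voter with vector $\tau$ has a bundle whose $r$ chosen positions hold the issues
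$$(v_1,\zeta_S\tau_1),\ (v_2,\tau_2),\ \dots,\ (v_r,\tau_r),\qquad\zeta_S=-b_\ell\,\sigma_S\operatorname{sign}(e).$$
Its other positions hold fixed issues with favorite $1$. Her function $g_i$ is $w_2$ times the sum of $\varphi$ over these disjoint bundles. The constant $w_2>0$ is small enough that one decision changes $g_i$ by at most $\min\{\eta,w_1a_3\}$.

All the disutilities now have the form (1), with disjoint bundles.

*Step 6: verification.* At an ideal point, all free issues have the same value. So $g_i(x_{i'})$ does not depend on whether a bundle uses $(v,1)$ or $(v,-1)$. Hence $D$ does not depend on $b$, and (I) holds.

For (II), we turn any $z$ into the reduced outcome with the same $u(z)$, without raising the social cost. First set the fixed issues to their favorites, which helps every voter. Then reverse $z_{(v,-1)}$ for each $v$ with $z_{(v,-1)}=z_{(v,1)}$. Such a reversal leaves $\sum_i\beta_id(x_i,z)$ unchanged. It lowers $g_i$ by $2w_1a_3$ for each voter outside the groups, and these are at least half of the population. It raises $g_i$ by at most $w_1a_3$ for each other voter. So the social cost falls.

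On a reduced outcome, issue $(v,\zeta)$ has the value $\zeta u_v$. The sum $\sum_i\beta_id(x_i,z)$ and the functions $g_i$ outside the groups are constant on such outcomes. By (8), the functions $g_i$ in group $\ell$ sum to
$$\text{const}-Gw_2|e|\,b_\ell f_\ell(u).$$
Thus (II) holds with $\alpha=w_2|e|$.

Finally, Lemma 11 gives $V(\mathcal F_t)\ge\big(r^2(4s+4)\big)^{-r}km\,W_r(m,k)$. Substituting this in (7) completes the proof. ∎

**Proof of Corollary 1.** The submodular case follows from Theorems 3 and 8. The case $r=2$ follows from Theorems 5 and 8 and Proposition 6.

Let $r\ge3$. Efremenko (2012), building on a construction of Yekhanin, gives binary $3$-query LDCs with absolute constants $\delta,\gamma>0$. They have $N$ message bits and length $\exp\exp O(\sqrt{\log N\log\log N})$. Length at most $m$ therefore allows
$$N=\exp\Big(\Omega\big((\log\log m)^2/\log\log\log m\big)\Big).$$
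By Proposition 7(1) and Lemma 4, $W_r(m,k)\ge W_3(m,k)=\Omega(\min\{1,\sqrt{N/k}\})$. For small $\varepsilon$, Theorem 8 then forces $k=\Omega(N/\varepsilon^2)$, which is the stated lower bound.

For the upper bounds, suppose that $k$-UTIL has ratio above $1+\varepsilon$ for some $n$. Theorem 5 gives $W_r(m,k)=\Omega(\varepsilon)$. Proposition 7(2) then yields an $(r,\Omega(\varepsilon),\Omega(\varepsilon))$-LDC of length $2m$ with $\Omega_\varepsilon(k)$ message bits.

For fixed $r,\delta,\gamma$, an LDC of length $2m$ has $O(m^{1-1/\lceil r/2\rceil}\log m)$ message bits (Kerenidis and de Wolf, 2004). For $r=3$ it has $O(m^{1/3}\operatorname{polylog}m)$ message bits (Alrabiah et al., 2023). These two results bound $k$ as claimed. ∎
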